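\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Gaussian Wiretap Channel with a Fading Eavesdropper: Discreteness and Size of the Secrecy-Capacity-Achieving Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Gaussian wiretap channel in which the eavesdropper's power gain fades from symbol to symbol and is unknown to the transmitter. The gain has finite mean and is sometimes below and sometimes above the legitimate gain. This channel is not degraded, and its secrecy-capacity involves an auxiliary variable with no a priori cardinality bound. Under an amplitude constraint $\sfA$, we prove that a finite auxiliary alphabet of size $O(\sfA)$, with explicit constants, is optimal for every such fading law. For a class of laws that includes Rayleigh and Rician fading, order $\sfA$ is also necessary. If the eavesdropper is on average no stronger than the legitimate receiver, the upper bound applies to the support of the input itself. For the same class of laws and under this condition on the mean, an average power constraint alone forces discreteness. The secrecy-capacity is then attained by time-sharing at most two inputs, each with infinitely many mass points whose positions grow geometrically and whose probabilities decay doubly exponentially.
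\end{abstract}

\section{Introduction}
Let a legitimate receiver and an eavesdropper observe, respectively,
\begin{align}
Y_1&=X+N_1,\\
Y_2&=(S,\ \sqrt{S}X+N_2).
\end{align}
Here $N_1,N_2$ are standard Gaussian, $S\ge0$ is a power gain drawn afresh at each channel use, and $X,S,N_1,N_2$ are independent. The transmitter knows only the law of $S$. If $S\ge1$ a.s.\ there is no secrecy, and if $S\le1$ a.s.\ the channel is degraded. We study the remaining case, and assume throughout that
\begin{equation}
\bbP[S<1]>0,\qquad \bbP[S>1]>0,\qquad \bbE[S]<\infty. \label{eq:standing}
\end{equation}

When $X$ is confined to a compact set $\cX$, such as $[-\sfA,\sfA]$, the secrecy-capacity is given by the Csisz\'ar--K\"orner formula \cite{CK,BB}
\begin{equation}
C_s=\sup_{P_{VX}:\,X\in\cX} I(V;Y_1)-I(V;Y_2), \label{eq:peak}
\end{equation}
where $V-X-(Y_1,Y_2)$ is a Markov chain. Codewords are written in the alphabet of $V$, and $P_{X|V}$ is artificial noise. An average power constraint calls for an additional time-sharing variable \cite{Sreekumar}:
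\begin{equation}
C_s(\sfP)=\sup_{P_{UVX}:\,\bbE[X^2]\le\sfP} I(V;Y_1|U)-I(V;Y_2|U). \label{eq:power}
\end{equation}
We take \eqref{eq:peak} and \eqref{eq:power} as definitions and ask what their maximizers look like.

\paragraph{Literature Review}
A constant gain $S=\sigma_1^2/\sigma_2^2<1$ gives the degraded Gaussian wiretap channel. Its optimal input is Gaussian under a power constraint \cite{LH} and finitely supported under an amplitude constraint \cite{Ozel}. Barletta and Dytso \cite{BD} bounded the support size by $O(\sfA^2)$, using the zero-counting method of \cite{DYPS}, and vector inputs were treated in \cite{FBD}. The paper \cite{BD} presents its result as a first step toward cardinality bounds in network problems, and asks for a lower bound that grows with $\sfA$. Without an eavesdropper, the support size is now known to be of order $\sfA^{4/3}$ \cite{Firdaus,Fan}. Discreteness under an average constraint alone is known for some other channels, including noncoherent Rayleigh fading \cite{AFTS,MU} and the degraded Poisson wiretap channel \cite{SR}.

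In these works the objective is concave and no auxiliary variable is needed. Under \eqref{eq:standing} neither feature can be taken for granted. The alphabet of $V$ is the first obstacle. The usual Carath\'eodory argument bounds it in terms of $|\cX|$, which is infinite, while the analyticity argument of Smith \cite{Smith} and its refinement in \cite{DYPS,BD} control only the support of a distribution on the input space.

The fading model above was studied by Li, Yates and Trappe \cite{LYT}. They obtained positive secrecy rates even against an eavesdropper that is stronger on average, and found that QAM can outperform Gaussian codebooks. Capacity results are available when the two gains are stochastically ordered \cite{LJ}, and the role of such orderings is examined in \cite{Leroy}. We know of no earlier description of the optimal input, or bound on the alphabet of $V$, under \eqref{eq:standing}.

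\paragraph{Outline and Contributions}
Section~\ref{sec:main} states three theorems. Theorem~\ref{thm:upper} gives an explicit finite bound on the alphabet of $V$, linear in $\sfA$. Theorem~\ref{thm:lower} shows that the linear order is exact for regular fading, defined below. Theorem~\ref{thm:power} treats the power constraint for regular fading with $\bbE[S]\le1$, and shows that the optimal inputs are discrete with geometrically spaced tails. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what remains open.

The upper bound does not count zeros. A second-order perturbation, of the kind used by Gohari and Anantharam \cite{GA} for finite alphabets, shows that at an optimum the legitimate receiver must estimate every function of $V$ at least as well as the eavesdropper. (The link between $\chi^2$ inequalities of this kind and the less noisy order is known \cite{vanDijk,MP}.) When $S>1$, however, the legitimate output is a smoothed version of the eavesdropper's. Smoothing is a compact operator, so only finitely many independent functions of $V$ can meet the requirement.

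\paragraph{Notation}
Logarithms are natural, $N$ is standard Gaussian, $\sfD$ is relative entropy, and $\phi_v$ is the centered Gaussian density with \emph{variance} $v$. For $s>0$ let $Z_s=X+N/\sqrt s$, with density $q_s$, and let $Z_0$ be constant. Thus $Y_1$ has the law of $Z_1$, and $Y_2$ is equivalent to $(S,Z_S)$. For $X\sim\mu$ put
\begin{align}
I_s(\mu)&=I(X;Z_s),\qquad \Delta(\mu)=I_1(\mu)-\bbE[I_S(\mu)],\\
G_s(x)&=-\log\bbE\big[\rme^{-s(X-x)^2/2}\big].
\end{align}
The function $s\mapsto G_s(x)$ is nondecreasing and concave. The rate of a pair $(V,X)$ is
\begin{align}
J(V,X)&=I(V;Y_1)-I(V;Y_2)\notag\\
&=\Delta(P_X)-\bbE[\Delta(P_{X|V})]. \label{eq:J}
\end{align}
We use two standard facts. First, $I_s$ is concave in $s$, and its derivative is half the minimum mean square error \cite{GSV}. Second, $I_s$ is weakly continuous on sets of bounded second moment \cite{WV}. Since $I_s\le\frac s2\bbE\|X\|^2$, the same continuity holds for $\Delta$.

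We call the fading \emph{regular} if $S$ has a density that is at least some $c_0>0$ on $(0,1)$, if $\bbE[\log^+(1/S)]<\infty$, and if $\bbE[\rme^{\theta S}]<\infty$ for some $\theta>0$. Rayleigh and Rician power gains of any mean are regular.

\section{Main Results}\label{sec:main}
We begin with two necessary conditions for optimality. Neither is a first-order condition.

\begin{lemma}\label{lem:opt}
Let $\gamma\ge0$, and let $(V,X)$ maximize $J(V,X)-\gamma\bbE\|X\|^2$, with value $M$, among pairs with $X\in\cX\subseteq\bbR^n$ and $\bbE\|X\|^2<\infty$.
\begin{enumerate}
\item For every bounded $L=L(V)$,
\begin{equation}
\bbE\big[\bbE[L|Y_2]^2\big]\le\bbE\big[\bbE[L|Y_1]^2\big]. \label{eq:second}
\end{equation}
\item If $n=1$, then for all $x\in\cX$ and $a\in(0,1)$,
\begin{equation}
\bbE\big[(G_a(x)-G_S(x))^+\big]\le M+\gamma x^2+2+\frac1{2(1-a)}. \label{eq:insert}
\end{equation}
\end{enumerate}
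\end{lemma}

\begin{IEEEproof}
1) Centering $L$ lowers both sides by $\bbE[L]^2$, so assume $\bbE[L]=0$. Multiply the law of $V$ by $1+\epsilon L$ and keep $P_{X|V}$. The new output density is $q_{s,\epsilon}=q_s(1+\epsilon\bbE[L|Z_s])$, and the new value of $I(V;Z_s)$ is
\[
\bbE\big[(1+\epsilon L)\sfD(P_{Z_s|V}\|q_s)\big]-\sfD(q_{s,\epsilon}\|q_s).
\]
The first term and the power are affine in $\epsilon$. The last divergence equals $\frac{\epsilon^2}2\bbE[\bbE[L|Z_s]^2]+O(|\epsilon|^3)$, uniformly in $s$. The $\epsilon^2$ coefficient of the objective must be nonpositive, which is \eqref{eq:second}.

2) Let $T$ be Bernoulli$(\epsilon)$. If $T=0$, use $(V,X)$. If $T=1$, send $x$ under a new label. The objective becomes $(1-\epsilon)M-\epsilon\gamma x^2+H(T|Y_2)-H(T|Y_1)$, so
\begin{equation}
H(T|Y_2)-H(T|Y_1)\le\epsilon(M+\gamma x^2). \label{eq:HT}
\end{equation}
Choose $\epsilon$ with $\log\frac{1-\epsilon}\epsilon=G_a(x)$. The log-likelihood ratio of $T=1$ against $T=0$, evaluated at $Z_s=x+N/\sqrt s$, is
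\[
i_s=-\log\int\rme^{-s(\xi-x)^2/2+\sqrt sN(\xi-x)}P_X(\rmd\xi).
\]
The event $T=1$ contributes $\epsilon\,\bbE[\log(1+\rme^{G_a(x)-i_s})]$ to $H(T|Z_s)$. The event $T=0$ contributes an amount in $[0,\epsilon]$, because $\log(1+u)\le u$.

Since $i_s$ is concave in $N$, we have $\bbE[i_s]\le G_s(x)$. Jensen's inequality then gives
\[
H(T|Z_s)\ge\epsilon\,(G_a(x)-G_s(x))^+.
\]
Next, $Nu\le\frac{1-a}2u^2+\frac{N^2}{2(1-a)}$ gives $i_1\ge G_a(x)-\frac{N^2}{2(1-a)}$. Hence
\[
H(T|Y_1)\le\epsilon\Big(\log2+\frac1{2(1-a)}+1\Big).
\]
Inserting both bounds in \eqref{eq:HT} proves \eqref{eq:insert}.
\end{IEEEproof}

The first theorem holds in any dimension. In it, $X,N_1,N_2$ take values in $\bbR^n$ and the gain $S$ is still scalar.

\begin{theorem}\label{thm:upper}
Let $\cX\subset\bbR^n$ be compact. Fix $s>1$ with $\bbP[S\ge s]>0$, and put
\begin{equation}
\bar K=\frac{1}{\bbP[S\ge s]}\int_{\bbR^n}\frac{\exp\big(-\frac{s-1}{2(s+1)}\mathrm{dist}(y,\cX)^2\big)}{(2\pi(1-s^{-2}))^{n/2}}\,\rmd y. \label{eq:Kbar}
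\end{equation}
For $\cX=[-\sfA,\sfA]$ this is
\begin{equation}
\bar K=\frac1{\bbP[S\ge s]}\left(\sqrt{\frac2\pi}\,\frac{s\,\sfA}{\sqrt{s^2-1}}+\frac s{s-1}\right). \label{eq:Kscalar}
\end{equation}
\begin{enumerate}
\item The supremum in \eqref{eq:peak} is attained. For every optimal pair there is an optimal pair with the same $P_X$ in which $V$ takes at most $\bar K$ values.
\item If $\bbE[S]\le1$, then $V=X$ is optimal and every optimal input satisfies $|\supp(P_X)|\le\bar K$.
\item If $\cX=[-\sfA,\sfA]$, $S$ takes finitely many values and $C_s>0$, then every optimal input has finite support, whatever the value of $\bbE[S]$.
\end{enumerate}
\end{theorem}

For a Rayleigh eavesdropper with $\bbE[S]=1$, the choice $s=3/2$ gives at most $4.8\sfA+13.5$ mass points. If $S=2$ with an arbitrarily small probability and $S=0$ otherwise, the support size is $O(\sfA)$, whereas it is of order $\sfA^{4/3}$ for $S\equiv0$. For a disk $\cX$ and $\bbE[S]\le1$, every optimal input is a finite constellation, in contrast with the concentric circles of the degraded channel \cite{FBD}.

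\begin{theorem}\label{thm:lower}
Let $\cX=[-\sfA,\sfA]$ and $\bbE[\log^+(1/S)]<\infty$. Fix $a\in(0,1)$ with $\bbP[S<a]>0$, and put
\begin{equation}
B=\frac{\bbE[\log^+\frac1S]}2+2+\frac1{2(1-a)},\quad d^2=\frac{2B}{\bbE[(a-S)^+]}.
\end{equation}
\begin{enumerate}
\item For every optimal input, each point of $[-\sfA,\sfA]$ is within $d$ of $\supp(P_X)$. Hence $|\supp(P_X)|\ge\sfA/d$.
\item If the fading is regular, then in every optimal pair $V$ takes at least $c\sfA$ values, where $c>0$ depends only on the law of $S$.
\end{enumerate}
\end{theorem}

Thus, for regular fading of any mean, the smallest optimal alphabet for $V$ has size $\Theta(\sfA)$ as $\sfA\to\infty$. The proof of part~1 does not use $\bbP[S>1]>0$, so that part also covers the channel of \cite{BD}.

\begin{theorem}\label{thm:power}
Let the fading be regular with $\bbE[S]\le1$, and let $\sfP>0$. Let $\gamma$ be a supergradient at $\sfP$ of the concave function $C_s(\cdot)$, and put
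\begin{equation}
\kappa=\bbE[(1-S)^+],\qquad\beta=2\gamma/\kappa.
\end{equation}
Then $0<\beta<1$, and the supremum in \eqref{eq:power} is attained with $V=X$ and with $U$ taking at most two values.

For every maximizer and almost every $u$, the support of $P_{X|U=u}$ is unbounded in both directions and has finitely many points in each bounded set. Its positive mass points $x_1<x_2<\cdots$ and their probabilities $p_k$ satisfy
\begin{gather}
\beta\le\liminf_{k\to\infty}\frac{x_k-x_{k-1}}{x_k}\le\limsup_{k\to\infty}\frac{x_k-x_{k-1}}{x_k}\le\sqrt\beta, \label{eq:ratio}\\
\lim_{k\to\infty}\frac{\log(p_{k-1}/p_k)}{(x_k-x_{k-1})^2/2}=1. \label{eq:weights}
\end{gather}
The same holds for the absolute values of the negative mass points.
\end{theorem}

In particular, each of these laws has $\Theta(\log R)$ mass points in $[-R,R]$, and $\log(1/p_k)$ is of order $x_k^2$. By \eqref{eq:weights}, each distant point sits asymptotically at the legitimate receiver's decision threshold between that point and its predecessor. A faded eavesdropper therefore cannot detect it.

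\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Counting dimensions: Proof of Theorem~\ref{thm:upper}}
By \eqref{eq:J}, the rate is a continuous function of the law $\pi$ of the random measure $P_{X|V}$. These laws form a compact set, so the supremum is attained. Let $(V,X)$ be optimal. We may assume that $V$ is the measure $P_{X|V}$ itself.

The following lemma quantifies the compactness of Gaussian smoothing. Put $\tau=1-1/s$, and realize $Z_1=Z_s+W$ with $W\sim\mathcal N(0,\tau\mathbf I)$ independent of $(V,X,Z_s)$.

\begin{lemma}\label{lem:HS}
If $h_1(Z_s),\dots,h_r(Z_s)$ are orthonormal, then
\begin{equation}
\sum_{j=1}^r\bbE\big[\bbE[h_j(Z_s)|Z_1]^2\big]\le\bbP[S\ge s]\,\bar K.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The quantity $\bbE[h_j(Z_s)|Z_1=y]$ is the inner product in $L^2(q_s)$ of $h_j$ with $\phi_\tau(y-\cdot)/q_1(y)$. By Bessel's inequality, the sum is at most
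\[
\iint\frac{\phi_\tau(y-z)^2q_s(z)}{q_1(y)}\,\rmd z\,\rmd y=\int\bbE[\phi_\tau(W)|Z_1=y]\,\rmd y.
\]
Given $X=x$ and $Z_1=y$, the vector $W$ is Gaussian with mean $\tau(y-x)$ and covariance $\tau(1-\tau)\mathbf I$. Therefore
\[
\bbE[\phi_\tau(W)|X=x,Z_1=y]=\phi_{\tau(2-\tau)}(\tau(y-x)).
\]
Now use $\|y-x\|\ge\mathrm{dist}(y,\cX)$, together with $\tau(2-\tau)=1-s^{-2}$ and $\tau/(2-\tau)=(s-1)/(s+1)$.
\end{IEEEproof}

\emph{Part 1.} Consider the linear space $\mathcal L$ of signed measures $\nu_L=\bbE[L(V)P_{X|V}]$, with $L$ bounded. The function
\[
h=\bbE[L|Z_s]=(\nu_L*\phi_{1/s})/q_s
\]
determines $\nu_L$, and $\bbE[L|Z_1]=\bbE[h|Z_1]$. By degradation, $\bbE[\bbE[L|Z_{s'}]^2]$ is nondecreasing in $s'$. So \eqref{eq:second} gives
\begin{equation}
\bbP[S\ge s]\,\bbE[h^2]\le\bbE\big[\bbE[h|Z_1]^2\big].
\end{equation}
Apply this to an orthonormal family of such functions $h$ and sum. Lemma~\ref{lem:HS} yields
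\begin{equation}
\dim\mathcal L\le\bar K. \label{eq:dim}
\end{equation}

Every $\mu\in\supp(\pi)$ is a weak limit of elements of $\mathcal L$: take for $L$ the normalized indicators of shrinking convex neighborhoods of $\mu$. A finite-dimensional space is closed, so $P_{X|V}\in\mathcal L$ a.s.

By Carath\'eodory's theorem, the mean of the finite-dimensional random vector $(P_{X|V},\Delta(P_{X|V}))$ is a convex combination of finitely many of its values. This gives an optimal pair with the same $P_X$ and finitely many conditional laws $\mu_v\in\mathcal L$.

If the $\mu_v$ are linearly dependent, their weights can be moved in both directions along the dependence without changing $P_X$. By \eqref{eq:J} the rate is affine along this move, hence constant by optimality. We move until a weight vanishes, and repeat. In the end the $\mu_v$ are linearly independent, and \eqref{eq:dim} bounds their number.

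\emph{Part 2.} If $\bbE[S]\le1$, then $\bbE[I_S]\le I_{\bbE[S]}\le I_1$, so $\Delta\ge0$. By \eqref{eq:J}, $J(V,X)\le J(X,X)$. Thus $(X,X)$ is optimal whenever $(V,X)$ is. Distinct point masses are linearly independent, so \eqref{eq:dim} bounds $|\supp(P_X)|$.

\emph{Part 3.} This part combines Smith's argument \cite{Smith} with the device in \cite[Lemma~1]{BD} of writing the optimality condition as a single Gaussian convolution. Take the finite optimal pair built above. It has at least two labels because $C_s>0$, so $\mu_v\ne P_X$ for each $v$ by linear independence.

Fix $v$, and let $r_s=\log((\mu_v*\phi_{1/s})/q_s)$. This function has at most linear growth and is bounded above by $-\log\bbP[V=v]$. Moving a small part of $\mu_v$ to a point $x$ shows that
\[
\Xi_v=\phi_1*r_1-\sum_{s>0}\bbP[S=s]\,\phi_{1/s}*r_s
\]
attains its maximum over $[-\sfA,\sfA]$ at every point of $\supp(\mu_v)$. The function $\Xi_v$ is entire, so it is constant if this support is infinite.

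Suppose so, and let $s^*>1$ be the largest value of $S$. Then
\[
\Xi_v=\phi_{1/s^*}*\big(u-\bbP[S=s^*]\,r_{s^*}\big),
\]
where $u$ is a finite sum of Gaussian convolutions and hence entire. Gaussian convolution is injective on functions of linear growth, so $r_{s^*}$ extends to an entire function.

Now $\rme^{r_{s^*}(z)}$ is the ratio of the integrals of $\rme^{s^*z\xi-s^*\xi^2/2}$ against $\mu_v$ and against $P_X$. These are entire functions of exponential type, and they must have the same zeros with the same multiplicities. By Hadamard's factorization theorem, $r_{s^*}$ is affine. It is bounded above on $\bbR$, hence constant. This forces $\mu_v=P_X$, a contradiction. \hfill\IEEEQED

\subsection{Covering the interval: Proof of Theorem~\ref{thm:lower}}
\emph{Part 1.} For $s\ge1$ we have $I(V;Z_1)\le I(V;Z_s)$. For $s<1$,
\[
I(V;Z_1)-I(V;Z_s)\le I_1(P_X)-I_s(P_X)\le\tfrac12\log\tfrac1s.
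\]
So $C_s\le\frac12\bbE[\log^+(1/S)]$, and \eqref{eq:insert} gives
\begin{equation}
\bbE\big[(G_a(x)-G_S(x))^+\big]\le B,\qquad|x|\le\sfA. \label{eq:B}
\end{equation}
Let $\langle\cdot\rangle_x$ denote expectation under the probability measure proportional to $\rme^{-a(\xi-x)^2/2}P_X(\rmd\xi)$. Concavity in $s$ gives $G_a(x)-G_s(x)\ge\frac{a-s}2\langle(\xi-x)^2\rangle_x$. With \eqref{eq:B}, this yields
\begin{equation}
\langle(\xi-x)^2\rangle_x\le d^2,\qquad|x|\le\sfA, \label{eq:tilt}
\end{equation}
which proves part~1.

\emph{Part 2.} We must rule out that a few labels cover the interval through widely spread artificial noise. We may assume that $V$ takes $K<\infty$ values, each with positive probability.

\begin{lemma}\label{lem:poincare}
Put $\lambda_0=\rme^{-1/c_0}$. Conditionally on any value $V=v$, every bounded Lipschitz function $h$ satisfies
\begin{equation}
\lambda_0\Var(h(Y_1))\le\bbE[h'(Y_1)^2]. \label{eq:poincare}
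\end{equation}
\end{lemma}
\begin{IEEEproof}
All probabilities in this proof are conditional on $V=v$. If $X$ is constant, \eqref{eq:poincare} follows from the Gaussian Poincar\'e inequality. Otherwise define
\[
\lambda_s=\inf_L\frac{\bbE[\Var(L(X)|Z_s)]}{\Var(L(X))}=\inf_h\frac{\bbE[\Var(h(Z_s)|X)]}{\Var(h(Z_s))}.
\]
Both infima equal one minus the squared maximal correlation of $X$ and $Z_s$. We have $\lambda_1>0$, because the posterior of $X$ given $Z_1=y$ dominates $\rme^{-(|y|+\sfA)^2/2}$ times the prior.

Every $T$ with $T-X-(Y_1,Y_2)$ satisfies $I(T;Y_1)\le I(T;Y_2)$, since otherwise appending $T$ to the label $v$ would raise the rate. Take $T$ binary with $\bbP[T=1|X]=\frac12(1+\epsilon L(X))$, where $L$ is bounded and centered. The terms of order $\epsilon^2$ give $\bbE[\Var(L|Y_2)]\le\bbE[\Var(L|Y_1)]$. Hence
\begin{equation}
\lambda_1\ge\bbE[\lambda_S;\,S<1]. \label{eq:lam}
\end{equation}

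For $s<1$, realize $Z_s$ by adding independent noise to $Z_1$. Let $h=h(Z_s)$ have unit variance, and put $k=\bbE[h|Z_1]$ and
\[
r=\Var(\bbE[h|X])=\Var(\bbE[k|X]).
\]
Given $X$, the pair $(Z_1,Z_s)$ is Gaussian with correlation $\sqrt s$, which is also its maximal correlation (see, e.g., \cite{DKS}). So $\Var(k|X)\le s\Var(h|X)$, and
\[
r\le(1-\lambda_1)\Var(k)\le(1-\lambda_1)(r+s(1-r)).
\]
This implies $1-r\ge\lambda_1/(\lambda_1+s)$, and therefore $\lambda_s\ge\lambda_1/(\lambda_1+s)$. Substituting in \eqref{eq:lam} and dividing by $\lambda_1$,
\[
1\ge c_0\int_0^1\frac{\rmd s}{\lambda_1+s}\ge c_0\log\frac1{\lambda_1}.
\]
Thus $\lambda_1\ge\lambda_0$. Finally, $\bbE[\Var(h(Y_1)|X)]\le\bbE[h'(Y_1)^2]$ by the Gaussian Poincar\'e inequality.
\end{IEEEproof}

Let $Q_v(y)=\bbP[Y_1>y|V=v]$, let $m_v$ be the corresponding median, and put $\ell=\sqrt{2\rme/\lambda_0}$. As usual, a Poincar\'e inequality gives exponential tails. For $y\ge m_v$, apply \eqref{eq:poincare} to the function that rises linearly from $0$ to $1$ on $[y,y+\ell]$ and is constant on either side. This gives $\frac{\lambda_0}2Q_v(y+\ell)\le Q_v(y)/\ell^2$, that is, $Q_v(y+\ell)\le Q_v(y)/\rme$. Hence, for $y\ge m_v$ and $r\ge0$,
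\begin{equation}
Q_v(y)-Q_v(y+\ell)\ge\tfrac12Q_v(y)\ge\tfrac12\rme^{r/\ell-1}Q_v(y+r). \label{eq:tails}
\end{equation}

Fix $|x|\le\sfA$, and let $E$ be the event $|X-x|\le2d$. By \eqref{eq:tilt} and Chebyshev's inequality, $\bbP[E]\ge\frac34\rme^{-G_a(x)}$. Put $w_v(x)=\bbP[V=v|E]$. Then
\[
\bbP[V=v]\,Q_v(x-2d)\ge\tfrac38w_v(x)\rme^{-G_a(x)}.
\]
Suppose that $w_v(x)>0$ and $\rho=x-m_v-2d>0$. For $0\le r\le\rho$, use \eqref{eq:tails} with $y=x-2d-r$ to get
\[
\bbP\big[|Y_1-x|\le r+2d+\ell\big]\ge\tfrac3{16\rme}w_v(x)\rme^{r/\ell-G_a(x)}.
\]
For $s\le\frac12$, integrating out $N_1$ shows that $\rme^{-G_s(x)}\ge\bbE[\rme^{-s(Y_1-x)^2}]$. It follows that
\[
G_a(x)-G_s(x)\ge\frac r\ell-2sr^2-\omega,
\]
where $\omega=\log(1/w_v(x))+(2d+\ell)^2+3$.

For $\frac1{4\ell\rho}\le s\le\frac1{16\ell^2\omega}$, the choice $r=1/(4s\ell)$ is allowed and makes the right side at least $1/(16\ell^2s)$. Integrating over these $s$ in \eqref{eq:B},
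\[
B\ge\frac{c_0}{16\ell^2}\log\frac\rho{4\ell\omega},
\]
which is trivially true if the range of $s$ is empty. So $\omega$ is at least a constant times $\rho$. The case $x<m_v-2d$ is symmetric. We conclude that
\begin{equation}
w_v(x)\le c_1\rme^{-c_2|x-m_v|},\qquad|x|\le\sfA,
\end{equation}
with $c_1,c_2>0$ depending only on the law of $S$. Integrating the identity $\sum_vw_v(x)=1$ over $[-\sfA,\sfA]$ gives $2\sfA\le2Kc_1/c_2$. \hfill\IEEEQED

\subsection{The power constraint: Proof of Theorem~\ref{thm:power}}
Since $\bbE[S]\le1$, we have $\Delta\ge0$ and may take $V=X$. Thus $C_s(\cdot)$ is the concave envelope of
\[
\Gamma(p)=\max\{\Delta(P_X):\bbE[X^2]\le p\}.
\]
By weak compactness, this maximum is attained and $\Gamma$ is upper semicontinuous. Also $\Gamma(p)\le\frac12\log(1+p)$.

\begin{lemma}\label{lem:gamma}
We have $0<\gamma<\kappa/2$.
\end{lemma}
\begin{IEEEproof}
The linear bound on the mean square error gives
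\[
\Gamma(p)\le\frac12\bbE\left[\int_{\min(S,1)}^1\frac{p\,\rmd s}{1+sp}\right].
\]
The right side is concave in $p$ and less than $\kappa p/2$ for $p>0$. Hence $\gamma\le C_s(\sfP)/\sfP<\kappa/2$.

Clearly $\gamma\ge0$. If $\gamma=0$, then $C_s(\sfP)=\sup_p\Gamma(p)$. Any feasible time-sharing uses power at most $2\sfP$ at least half of the time, so $\Gamma(2\sfP)=\sup_p\Gamma(p)$. Hence some $X$ maximizes $\Delta$ among all laws of finite variance.

Replace $X$ by $X+bT$, where $T$ is an independent fair bit and $b\ge1$. This changes $\Delta$ by $H(T|Y_2)-H(T|Y_1)$. Since $I(T;Z_s)\le sb^2/8$,
\[
H(T|Y_2)\ge\tfrac12\bbP[S\le b^{-2}]\ge\tfrac12c_0b^{-2}.
\]
By Fano's inequality, $H(T|Y_1)\le t_b\log(\rme/t_b)$ for large $b$, where $t_b=\bbP[|X+N_1|\ge b/2]$. Finite variance gives $\sum_k4^kt_{2^k}<\infty$, so $4^kt_{2^k}\le1/(k\log k)$ for infinitely many $k$. Along these values $b=2^k$ we have $H(T|Y_1)=o(b^{-2})$. So $\Delta$ increases, a contradiction.
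\end{IEEEproof}

Put $M=C_s(\sfP)-\gamma\sfP$, which is the supremum of $\Delta(P_X)-\gamma\bbE[X^2]$. Because $\gamma>0$ and $\Gamma$ is upper semicontinuous and sublinear, the envelope at $\sfP$ is attained by mixing at most two powers. Moreover, for any maximizer of \eqref{eq:power}, almost every law $P_{X|U=u}$ attains $M$.

From now on, let $X\sim\mu$ attain $M$, and put $\sigma^2=\bbE[X^2]$. Lemma~\ref{lem:opt} applies to the pair $(X,X)$, with $\cX=\bbR$.

\subsubsection{The contact set}
Define
\begin{align}
D_s(x)&=\sfD(\phi_{1/s}(\cdot-x)\|q_s)=\bbE\big[G_s(x+N/\sqrt s)\big]-\tfrac12,\notag\\
\Xi(x)&=D_1(x)-\bbE[D_S(x)]-\gamma x^2.
\end{align}
Jensen's inequality gives $0\le G_s(z)\le\frac s2(|z|+\sigma)^2$. Also $G_s'(z)=s(z-\bbE[X|Z_s=z])$ and $G_s''\le s$. Since $G_s\ge0$, the last bound implies $(G_s')^2\le2sG_s$, so
\begin{equation}
|G_s'(z)|\le s(|z|+\sigma). \label{eq:dom}
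\end{equation}
These bounds justify the uses of dominated convergence below, as well as the formulas
\begin{equation}
\begin{aligned}
D_s'(x)&=\bbE\big[G_s'(x+N/\sqrt s)\big],\\
D_s''(x)&=\sqrt s\,\bbE\big[NG_s'(x+N/\sqrt s)\big].
\end{aligned}\label{eq:derivs}
\end{equation}
The entire extension of $D_s$ satisfies
\[
|D_s(x+\mathrm iy)|\le\rme^{sy^2/2}\big(s(|x|+\sigma)^2+2\big).
\]
As $S$ has an exponential moment, $\Xi$ is real analytic.

The derivative of the objective along $(1-\epsilon)\mu+\epsilon\delta_x$ at $\epsilon=0^+$ is $\Xi(x)-M$, and $\int\Xi\,\rmd\mu=M$. Hence $\Xi\le M$ on $\bbR$, and
\begin{equation}
\supp(\mu)\subseteq\cC:=\{x:\Xi(x)=M\}.
\end{equation}

\subsubsection{The scaling limit}
Take any sequence $R\to\infty$. After passing to a subsequence, the closed sets $\cC/R$ converge locally to a closed set $\Sigma$. By \cite[Lemma~4.1.23]{DZ}, we may also assume that the laws of $X/R$ satisfy a weak large deviation principle with speed $R^2$. That is, there is a lower semicontinuous $\psi:\bbR\to[0,\infty]$ such that $-R^{-2}\log\bbP[X/R\in F]$ is asymptotically at most $\inf_F\psi$ for open $F$, and at least $\inf_F\psi$ for compact $F$.

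Clearly $\psi(0)=0$ and $\{\psi<\infty\}\subseteq\Sigma$. For $s>0$ put
\begin{equation}
g_s(t)=\min_\xi\Big\{\psi(\xi)+\frac s2(t-\xi)^2\Big\}, \label{eq:g}
\end{equation}
and let $\xi_s(t)$ be the smallest minimizer.

Laplace's method applies, since the Gaussian factor suppresses large $|X|/R$. Whenever $z_R/R\to t$, it gives $G_s(z_R)/R^2\to g_s(t)$. If the minimizer in \eqref{eq:g} is unique, it also gives
\begin{equation}
G_s'(z_R)/R\to s(t-\xi_s(t)). \label{eq:laplace}
\end{equation}

Now put $x=Rt$ in \eqref{eq:insert}, divide by $R^2$, apply Fatou's lemma, and let $a\uparrow1$. Likewise, divide the identity $\Xi=M$ on $\cC$ by $R^2$. The results are
\begin{align}
\Phi(t):=\bbE[g_1(t)-g_S(t);\,S<1]&\le\gamma t^2,&&t\in\bbR, \label{eq:A}\\
g_1(t)-\bbE[g_S(t)]&=\gamma t^2,&&t\in\Sigma. \label{eq:Bc}
\end{align}

\begin{lemma}\label{lem:limit}
The set $\Sigma$ equals $\{\psi<\infty\}$ and is unbounded above. Each $t\in\Sigma$ with $t>0$ has an immediate predecessor $t'=t-\delta$ in $\Sigma$, and
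\begin{gather}
\beta t\le\delta\le\sqrt\beta\,t,\qquad\psi(t)-\psi(t')=\delta^2/2, \label{eq:gap}\\
0<2\gamma t+\eta\le\bbP[S<1]\,\delta, \label{eq:slope}
\end{gather}
where $\eta=\bbE[S(t-\xi_S(t));\,S<1]$. The minimizers in \eqref{eq:g} are exactly $t'$ and $t$ for $s=1$. For $s>1$ the only minimizer is $t$. For all but countably many $s<1$ the minimizer is unique.
\end{lemma}
\begin{IEEEproof}
Let $t\in\Sigma$. Since $g_s$ is nondecreasing in $s$ and $\bbP[S>1]>0$, relations \eqref{eq:A} and \eqref{eq:Bc} force $\Phi(t)=\gamma t^2$ and $g_s(t)=g_1(t)$ for some $s>1$. A minimizer $\xi$ for this $s$ satisfies
\[
\psi(\xi)+\tfrac s2(t-\xi)^2=g_1(t)\le\psi(\xi)+\tfrac12(t-\xi)^2,
\]
so $\xi=t$. Hence $\psi(t)=g_1(t)<\infty$, that is,
\begin{equation}
\psi(t)\le\psi(\xi)+\tfrac12(t-\xi)^2,\qquad t\in\Sigma,\ \xi\in\bbR. \label{eq:C}
\end{equation}
It follows that $t$ is the only minimizer for every $s>1$. Also $\psi(t)\ge\Phi(t)=\gamma t^2$.

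Put $t'=\xi_1(t)$. As $h\downarrow0$,
\begin{align*}
g_1(t-h)&=g_1(t)-h(t-t')+o(h),\\
g_s(t-h)&\le g_s(t)-hs(t-\xi_s(t))+sh^2/2.
\end{align*}
Comparing $\Phi(t-h)\le\gamma(t-h)^2$ with $\Phi(t)=\gamma t^2$ gives
\begin{equation}
\bbP[S<1]\,(t-t')\ge2\gamma t+\eta. \label{eq:D}
\end{equation}

Fix $t_0\in\Sigma$ with $t_0>0$, and let $t$ minimize $\psi$ over $[t_0,\infty)$. Such a $t$ exists because $\psi(\xi)\ge\gamma\xi^2$, and it lies in $\Sigma$. For any $s$, a minimizer $\xi\ne t$ in \eqref{eq:g} has $\psi(\xi)<\psi(t)$, and hence $\xi<t_0$. So $\eta\ge0$, and \eqref{eq:D} shows that $t'\neq t$. Therefore $t'<t_0$ and $\psi(t)=\psi(t')+\frac12(t-t')^2$.

No point $t''\in\Sigma$ lies in $(t',t)$. Indeed, two applications of \eqref{eq:C} would give
\[
\psi(t)\le\psi(t')+\tfrac12(t''-t')^2+\tfrac12(t-t'')^2<\psi(t).
\]
It follows that $t=t_0$. So every positive $t\in\Sigma$ has the immediate predecessor $t'$, the minimizers for $s=1$ are $t'$ and $t$, and \eqref{eq:slope} holds.

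For $s<1$, the point $t'$ does strictly better than $t$ in \eqref{eq:g}, so all minimizers are at most $t'$. This has two consequences. First, the minimizer is unique wherever the concave function $s\mapsto g_s(t)$ is differentiable, since the derivative is then $\frac12(t-\xi)^2$ for each minimizer $\xi$. Second, $\eta\ge\delta\,\bbE[S;S<1]$, so \eqref{eq:D} gives $\kappa\delta\ge2\gamma t$.

Testing \eqref{eq:g} with $\xi=t'$ gives $\gamma t^2=\Phi(t)\ge\kappa\delta^2/2$. This proves \eqref{eq:gap}.

Finally, if $\Sigma\subseteq(-\infty,b]$, then $\Phi(t)\ge\frac\kappa2(t-b)^2$ for $t>b$. For large $t$ this contradicts \eqref{eq:A}, because $\gamma<\kappa/2$.
\end{IEEEproof}

By \eqref{eq:gap}, the positive points of $\Sigma$ are isolated. A priori, each could be the limit of a whole cluster of mass points. The next lemma excludes this.

\begin{lemma}\label{lem:single}
Let $t\in\Sigma$ with $t>0$, and let $F$ be a compact neighborhood of $t$ that contains no other point of $\Sigma$. For all large $R$, the set $RF$ contains exactly one point of $\cC$, and this point is a mass point of $\mu$.
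\end{lemma}
\begin{IEEEproof}
Since $\psi(t)<\infty$, we have $\mu(RF)>0$ for large $R$. It remains to show that $RF$ cannot contain two points of $\cC$.

Split the line at $R(t+t')/2$. Let $\Lambda(z)$ be the posterior log-odds of the upper half against the lower half, given $Z_1=z$. Its derivative $\Lambda'(z)>0$ is the difference of the two conditional posterior means.

Apply Laplace's method to each half. By Lemma~\ref{lem:limit}, the minimizers are $t$ and $t'$, with equal values. Hence, whenever $z_R/R\to t$,
\begin{gather*}
\Lambda(z_R)=o(R^2),\qquad\Lambda'(z_R)/R\to\delta,\\
\frac{G_1'(z_R)}R=\frac\delta{1+\rme^{\Lambda(z_R)}}+o(1).
\end{gather*}
So $\Lambda$ has a unique zero $y_R$, with $y_R/R\to t$, and $\Lambda(z_R)=(\delta+o(1))R(z_R-y_R)$.

Let $x_R/R\to t$ and $x_R-y_R\to u\in[-\infty,\infty]$. For every real $z\ne-u$, we then have $G_1'(x_R+z)/R\to\delta\,\mathbf 1\{z<-u\}$. Since $S$ has no atoms, \eqref{eq:laplace} holds for almost every value of $S$. By \eqref{eq:dom}, \eqref{eq:derivs} and dominated convergence,
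\begin{align}
\Xi'(x_R)/R&\to\delta\,\bbP[N<-u]-\eta-2\gamma t, \label{eq:Xi1}\\
\Xi''(x_R)/R&\to\delta\,\bbE[N;N<-u]=-\delta\phi_1(u). \label{eq:Xi2}
\end{align}
The eavesdropper's term vanishes in \eqref{eq:Xi2} because the limit in \eqref{eq:laplace} does not depend on $N$, and $\bbE[N]=0$.

By \eqref{eq:slope} and $\bbP[S<1]<1$, the right side of \eqref{eq:Xi1} has a single zero $u^*$, which is finite. Any points $x_R\in\cC\cap RF$ satisfy $x_R/R\to t$ and $\Xi'(x_R)=0$. Hence $x_R-y_R\to u^*$.

Suppose that there are two such points for infinitely many $R$. Rolle's theorem gives a point $\hat x_R$ between them with $\Xi''(\hat x_R)=0$. But $\hat x_R-y_R\to u^*$, so $\Xi''(\hat x_R)/R\to-\delta\phi_1(u^*)<0$, a contradiction.
\end{IEEEproof}

\subsubsection{Completion of the proof}
Lemma~\ref{lem:limit} shows that $\cC\ne\bbR$, so the analytic function $\Xi$ is not constant. Hence $\cC$, and with it $\supp(\mu)$, has finitely many points in each bounded set. The same lemma shows that $\supp(\mu)$ is unbounded above.

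Take any subsequence of the positive mass points and apply the scaling limit with $R=x_k$. Along a further subsequence, $t=1$ belongs to $\Sigma$, and its predecessor satisfies $t'\ge1-\sqrt\beta>0$. By Lemma~\ref{lem:single}, $x_k$ is the only mass point near $R$, there is exactly one near $Rt'$, and there is none in between. Therefore
\[
\frac{x_{k-1}}{x_k}\to t',\quad\frac{\log p_k}{x_k^2}\to-\psi(1),\quad\frac{\log p_{k-1}}{x_k^2}\to-\psi(t').
\]
Since the initial subsequence was arbitrary, \eqref{eq:gap} yields \eqref{eq:ratio} and \eqref{eq:weights}. Applying the argument to $-X$ gives the statements for the negative mass points. \hfill\IEEEQED

\section{Conclusion}\label{sec:conclusion}
A positive probability that the eavesdropper has the better channel changes the structure of optimal signaling. Under an amplitude constraint it makes the coding alphabet finite and at most linear in $\sfA$. Under a power constraint, for regular fading with $\bbE[S]\le1$, it makes the input discrete with geometrically spaced tails.

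Two questions remain for $\bbE[S]>1$. Under an amplitude constraint $V$ can always be taken finite, but we have proved that the artificial noise $P_{X|V}$ is finitely supported only when $S$ takes finitely many values. Under a power constraint alone, we have not proved that $V$ can be taken discrete. The integral in the proof of Lemma~\ref{lem:HS} need not converge when the input is unbounded, so a further idea seems necessary.

It would also be of interest to know whether the alphabet size divided by $\sfA$ converges, and whether the ratios in \eqref{eq:ratio} do. Finally, Lemma~\ref{lem:HS} uses only that one receiver's output is a smoothed version of another's. It may therefore help to bound auxiliary alphabets in other non-degraded network problems with continuous inputs.

\end{document}
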